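# A Short Proof of the Regret Bound for Context-Aware Traffic Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CA-Traffic algorithm of Xu, Deng, Demiryurek, Shahabi and van der Schaar adaptively partitions a space of traffic contexts and, in each part, follows the predictor with the best average reward. Its main guarantee is a finite-time regret bound, originally proved by a case analysis adapted from multi-armed bandits. We give a short, self-contained proof. One inequality bounds the expected loss of a request by a bias term and a noise term, and summing it gives the theorem. Neither time slots nor predictors are classified, and no tail probability is estimated. The resulting bound is stronger than the original: $\ln T$ is replaced by $1/2$, and $K\pi^2/3$ by $2K$.**

## I. Introduction

A traffic predictor that works well at midday may work poorly at rush hour or near an accident. A system with several predictors must therefore learn which one to trust in each situation, or *context*. Xu et al. [1] proposed the CA-Traffic algorithm for this purpose. It groups similar contexts into hypercubes, selects the empirically best of $K$ predictors in each, and splits a hypercube once it has received enough requests.

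The main theorem of [1] (Theorem 1 there) bounds the reward lost over $T$ requests, relative to an oracle that knows the best predictor for every context:

$$
\mathrm{Reg}(T)\le\sum_{l=1}^{\ell_T}W_l(T)\Big(2^{2\alpha l}(\ln T+AB)+K\frac{\pi^2}{3}\Big),
\qquad
\ell_T=\Big\lceil\frac{\log_2(T/A)}{3\alpha}\Big\rceil+1. \tag{1}
$$

Here $W_l(T)$ counts the hypercubes of side $2^{-l}$ created by time $T$, $A$ is a parameter of the algorithm, and $\alpha$ and $B$ are smoothness constants.

In this paper we prove (1) directly. The rewards of all predictors are observed, and splitting depends only on the contexts. The samples behind each estimate therefore do not depend on the algorithm's choices, and we can take expectations from the start. The noise in the estimate of the best predictor has mean zero. The noise in the estimate of the selected predictor is at most the largest of $K$ noise terms. The expectation of this maximum is the only probabilistic quantity that has to be bounded.

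Section II discusses earlier work, and Section III states the model. Section IV recalls the algorithm and gives the proof. Section V derives a rate for arbitrary context arrivals, and Section VI concludes.

## II. Related Work

### A. Context-aware prediction

The model, the algorithm and the bound (1) are due to Xu et al. [1]. A closely related algorithm was used to forecast video popularity in [2]. The only earlier proof of (1) that we know is the one in [1]. Table I compares it with ours.

| | Proof in [1] | This proof |
|---|---|---|
| Time slots | Two types, separated by a control function | One bound for every slot with data |
| Predictors | Optimal, near-optimal and sub-optimal | Not classified |
| Estimates | Actual, best-case and worst-case | Actual only |
| Probability | Three-event decomposition and two Chernoff–Hoeffding bounds | One expected maximum, bounded from scratch |
| Cost of a level-$l$ subspace | $2^{2\alpha l}(\ln T+AB)+K\pi^2/3$ | $2^{2\alpha l}(1/2+AB)+2K$ |

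TABLE I. Comparison of the two proofs.

### B. Ensemble learning

Within one hypercube, CA-Traffic is the follow-the-leader rule. For i.i.d. rewards, it is standard to bound the loss of this rule in each round by an expected maximal deviation and then sum over rounds. See Hazan, Koren, Livni and Mansour [3], whose analysis is the closest in method to ours. We bound the maximum by the classical exponential-moment argument (see, e.g., [4, Appendix A]), using the moment estimate of Hoeffding [5] and Azuma [6].

These tools are not new, and we prove what we use of them. Our contribution is to show that they replace the entire case analysis of [1] while preserving its constants. Hazan and Megiddo [7] and Tekin, Yoon and van der Schaar [8] also balance approximation error against learning error on small regions of a context space, but they run different algorithms there.

### C. Contextual multi-armed bandits

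The proof in [1] adapts techniques from contextual bandits, such as [9], [10]. In a bandit problem, the number of samples of an action depends on earlier rewards, which is why those analyses use confidence events. Here there is no such dependence, and we use no bandit technique.

## III. Problem Formulation

### A. Problem setting

Requests arrive in slots $t=1,2,\dots$, with an arbitrary fixed sequence of contexts $\theta^t\in\Theta=[0,1]^D$. There is a set $\mathcal F$ of $K$ predictors. In slot $t$ the system selects $f^t\in\mathcal F$. It then observes the true traffic, and hence the reward $r_f^t\in[0,1]$ of every predictor $f$.

Let $\mu_f(\theta)$ be the expected reward of $f$ in context $\theta$. Precisely,

$$
E[r_f^t\mid\mathcal H_{t-1}]=\mu_f(\theta^t), \tag{2}
$$

where the history $\mathcal H_{t-1}$ consists of all rewards before slot $t$ and any randomness used to break ties. This includes rewards that are independent across slots. The rewards of different predictors may be arbitrarily dependent.

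These conventions make explicit what [1] uses. Its Chernoff–Hoeffding step relies on unbiased rewards of range one, and its bound treats $W_l(T)$ as nonrandom. Random contexts are covered by conditioning, whenever (2) holds given the context sequence.

### B. Performance metric

The regret is

$$
\mathrm{Reg}(T)=E\sum_{t=1}^T\Big(\max_f\mu_f(\theta^t)-r^t_{f^t}\Big).
$$

The selection $f^t$ is determined by $\mathcal H_{t-1}$, so (2) gives

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\rho_t,\qquad
\rho_t:=\max_f\mu_f(\theta^t)-E\,\mu_{f^t}(\theta^t)\in[0,1].
$$

We call $\rho_t$ the *cost* of request $t$.

## IV. Context-Aware Adaptive Traffic Prediction

### A. Algorithm description

A *level-$l$ subspace* is a dyadic hypercube in $\Theta$ of side $2^{-l}$. The algorithm has parameters $A,p>0$. It maintains a partition of $\Theta$ into *active* subspaces, initially $\{\Theta\}$. Each active subspace $C$ has a record $S_C$ of earlier slots with contexts in $C$, initially empty for $\Theta$. The estimate $\bar r_f(C)$ is the average reward of $f$ over $S_C$, or zero if $S_C$ is empty.

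**Algorithm** (CA-Traffic [1]). In each slot $t$:

1. Find the active subspace $C$ containing $\theta^t$, and let $l$ be its level. We say that $C$ *serves* request $t$.
2. Select $f^t\in\arg\max_f\bar r_f(C)$.
3. Observe all rewards, add $t$ to $S_C$, and update the estimates.
4. If $|S_C|\ge A2^{pl}$, replace $C$ by its $2^D$ subspaces of level $l+1$.

In [1], a new subspace either inherits the earlier slots whose contexts it contains or starts with an empty record. Our proof covers both versions. In both, **the partitions and the records depend only on the contexts, so they are nonrandom.** We write $W_l(T)$ for the number of level-$l$ subspaces activated by the end of slot $T$.

### B. Learning regret analysis

We use the Hölder condition of [1], with the Euclidean norm.

**Assumption.** *There are $L,\alpha>0$ such that $|\mu_f(\theta)-\mu_f(\theta')|\le L\|\theta-\theta'\|^\alpha$ for all $f\in\mathcal F$ and $\theta,\theta'\in\Theta$.*

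As in [1], put $B=2L(\sqrt D)^\alpha+2$. We first bound the cost of one request.

**Lemma 1.** *If request $t$ is served by a level-$l$ subspace $C$ whose record holds $n\ge1$ slots when the request arrives, then*

$$
\rho_t\le(B-2)2^{-\alpha l}+\sqrt{\frac{2\ln K}{n}}.
$$

*Proof.* Let $f^*$ maximize $\mu_f(\theta^t)$, and put

$$
\delta=L(\sqrt D\,2^{-l})^\alpha,\qquad
Z_f=\frac1n\sum_{s\in S_C}\big(r_f^s-\mu_f(\theta^s)\big),\qquad
m=E\max_fZ_f.
$$

Each $\mu_f$ varies by at most $\delta$ on $C$. By the selection rule,

$$
\mu_{f^*}(\theta^t)-\delta+Z_{f^*}\le\bar r_{f^*}(C)\le\bar r_{f^t}(C)\le\mu_{f^t}(\theta^t)+\delta+\max_fZ_f.
$$

Since $f^*$ and $S_C$ are nonrandom, $EZ_{f^*}=0$. Taking expectations gives $\rho_t\le2\delta+m$, where $2\delta=(B-2)2^{-\alpha l}$.

It remains to bound $m$. Each summand $\xi=r_f^s-\mu_f(\theta^s)$ lies in $[-1,1]$, so $e^{m\xi}\le\cosh m+\xi\sinh m$ by convexity. By (2), $E[e^{m\xi}\mid\mathcal H_{s-1}]\le\cosh m\le e^{m^2/2}$. Jensen's inequality and successive conditioning over the $n$ slots now give

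$$
e^{nm^2}\le E\,e^{nm\max_fZ_f}\le\sum_fE\,e^{nmZ_f}\le Ke^{nm^2/2}.
$$

Hence $m^2\le2\ln K/n$. ∎

Summing these costs proves the theorem.

**Theorem 1.** *Let $p=3\alpha$, and suppose that the first split has occurred, that is, $T\ge A$. Then*

$$
\mathrm{Reg}(T)\le\sum_{l=1}^{\ell_T}W_l(T)\Big(2^{2\alpha l}\big(\tfrac12+AB\big)+2K\Big), \tag{3}
$$

*and (1) holds.*

*Proof.* Fix an activated subspace $C$ of level $l$ and put $u=2^{\alpha l}\ge1$. Let $\mathrm{Reg}_C$ be the total cost of the requests it serves up to time $T$. The first of these, if any, costs at most 1. Each later one finds a record of size $n$ with $1\le n<Au^3$, because $C$ was not split after serving the previous one. These sizes are distinct. Lemma 1 and $\sum_{1\le n<x}n^{-1/2}\le2\sqrt x$ give

$$
\mathrm{Reg}_C\le1+(B-2)Au^2+\sqrt{8Au^3\ln K}. \tag{4}
$$

Applying $2\sqrt{ab}\le a+b$ twice,

$$
\sqrt{8Au^3\ln K}\le Au^2+2u\ln K\le Au^2+\tfrac12u^2+2(\ln K)^2.
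$$

Also $(\ln K)^2\le K-1$, since the two sides agree at $K=1$ and the left side has derivative $2\ln K/K\le2/e<1$. Therefore

$$
\mathrm{Reg}_C\le u^2\big(\tfrac12+AB\big)+2K-(Au^2+1). \tag{5}
$$

Sum (5) over the activated subspaces of level $l\ge1$. There is at least one, and its term $-(Au^2+1)$ cancels the cost of $\Theta$, which serves $\lceil A\rceil\le A+1$ requests. A level-$l$ subspace is created only when its parent's record has size at least $A2^{3\alpha(l-1)}$. This size is at most $T$, so $l\le\ell_T$. This proves (3).

For $T\ge2$, (3) implies (1), because $1/2<\ln T$ and $2<\pi^2/3$. For $T=1$, the regret is at most 1 and the right side of (1) is at least $\pi^2/3$. ∎

*Remark.* The condition $T\ge A$ is not written in [1], but (1) needs it. If $T<A$, then $W_l(T)=0$ for all $l\ge1$, and (1) reads $\mathrm{Reg}(T)\le0$. This is false in general: for two predictors with constant rewards 0 and 1, one of the two labelings gives $\rho_1\ge1/2$. If the level-0 term $\ln T+AB+K\pi^2/3$ is added to (1), the bound holds for every $T\ge1$, since $\mathrm{Reg}(T)\le T<AB$ when $T<A$.

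## V. Extensions

The proof of the main theorem is complete. We now note that the same summation gives an explicit rate for every splitting exponent $p$ and every context sequence.

**Proposition 1.** *Let $p>0$, $q=\max\{p-\alpha,\,p/2\}$ and $c=1+(B-2)A+\sqrt{8A\ln K}$. For $T\ge A$,*

$$
\mathrm{Reg}(T)\le c\Big(2+\frac{2^{D+p}}{1-2^{q-p}}\Big)\Big(\frac TA\Big)^{\frac{D+q}{D+p}}.
$$

*Proof.* With threshold $A2^{pl}$, the derivation of (4) gives, at every level $l\ge0$,

$$
\mathrm{Reg}_C\le1+(B-2)A2^{(p-\alpha)l}+\sqrt{8A\ln K}\,2^{pl/2}\le c\,2^{ql}.
$$

Put $x=(T/A)^{1/(D+p)}\ge1$. Clearly $W_l(T)\le2^{Dl}$. For $l\ge1$, the level-$(l-1)$ subspaces that have been split are disjoint, and each contains the contexts of at least $A2^{p(l-1)}$ requests. Hence also $W_l(T)\le2^{D+p}x^{D+p}2^{-pl}$.

Use the first bound when $2^l\le x$ and the second otherwise. Since $0<q<p$, summing two geometric series gives

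$$
\frac{\mathrm{Reg}(T)}{c}
\le\sum_{l\ge0:\,2^l\le x}2^{(D+q)l}+2^{D+p}x^{D+p}\sum_{l:\,2^l>x}2^{(q-p)l}
\le\Big(2+\frac{2^{D+p}}{1-2^{q-p}}\Big)x^{D+q}.\qquad ∎
$$

For $p=3\alpha$, the rate is $O\big(T^{(D+2\alpha)/(D+3\alpha)}\big)$. This is the rate of [1, Corollary 1], with a different constant, but without its logarithmic factor or its assumption of uniform arrivals. The choice $p=2\alpha$ gives the better rate $O\big(T^{(D+\alpha)/(D+2\alpha)}\big)$. For $\alpha=1$, this exponent appears in [7] for a different algorithm and model.

## VI. Conclusions

We proved the regret bound of Xu et al. by bounding the expected cost of one request and summing over the requests served by each subspace. The proof covers inherited and restarted estimates and relies on no outside regret or concentration theorem. It also shows that the factor $\ln T$ in the original bound is unnecessary.
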